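# The Smoothed Complexity of Escaping Saddle Points by Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomly initialized gradient descent can take exponential time to pass a chain of strict saddle points. The standard example relies on an exact symmetry that a random linear perturbation of the objective destroys, which leaves open whether gradient descent is efficient in the sense of smoothed analysis. We show that under linear perturbations it is not. We construct a smooth function of 13 variables, with optimality gap $\Delta$ and no spurious local minimum, on which gradient descent needs $\exp(\Omega(\Delta\epsilon^{-3/2}))$ iterations to reach an $\epsilon$-second-order stationary point. The bound holds simultaneously for every linear perturbation of norm at most $\epsilon$, every start in a large ball, every sequence of step sizes in $[0,2]$, and every small weight decay toward zero or toward the initialization. We also identify a perturbation that does work. After a single Matérn Gaussian field of small amplitude $\sigma$ is added to the objective, plain gradient descent needs only $\tilde O(\Delta\epsilon^{-2})$ iterations, with polylogarithmic dependence on the dimension and on $1/\sigma$.

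**Keywords:** Gradient Descent, Saddle Points, Smoothed Analysis, Random Initialization, Gaussian Process, Convergence

## 1. Introduction

Gradient descent from a random start almost surely avoids strict saddle points [11], but this guarantee has no useful rate. Du et al. [5] constructed objectives on which the escape takes exponential time. Polynomial time is restored by injecting fresh noise during the run [6, 9, 10]. This separation is a main theoretical reason for adding noise in nonconvex optimization.

The lower bound, however, uses an exact coincidence. While the iterate waits at one saddle, another coordinate $u$ contracts toward $0$. At the next saddle, $u$ becomes unstable, and its unstable equilibrium is again exactly $0$. Now add a linear term $bu$ to the objective. Under curvature $\mu>0$ the coordinate contracts toward $-b/\mu$, whereas under curvature $-\gamma<0$ its equilibrium is $b/\gamma$. These points lie on opposite sides of the origin. The wait drops to order $\log(1/|b|)$ and no longer grows from one saddle to the next.

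Smoothed analysis [16] was designed for such brittle examples. Moreover, random linear terms, or *tilts*, are the usual way to make an objective generic [4, 17]. They also occur in learning algorithms, through objective perturbation [3] and regularization toward a random initialization [8]. To our knowledge, the following question has remained open.

> If the objective is randomly perturbed once, before the run, does plain gradient descent escape saddle points in polynomial time?

This paper answers the question negatively for tilts and positively for Matérn fields. Theorem 1 gives one objective that remains exponentially hard under *all* small tilts. Its symmetry is rotated by a tilt but never broken. Theorem 2 shows that a fixed Matérn field gives plain gradient descent the rate known for noise injection. Table 1 compares these results with earlier ones.

**Table 1.** Iterations needed to reach an $\epsilon$-second-order stationary point.

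| Source of randomness | Iterations | Result |
|---|---|---|
| Start only | exponential | [5, 19] |
| Fresh noise during the run | $\tilde O(\Delta\epsilon^{-2})$ | [9, 10] |
| Start, fixed tilt, and step sizes | $\exp(\Omega(\Delta\epsilon^{-3/2}))$ | Theorem 1, Corollary 1 |
| Start, with an $L_2$ penalty toward it | $\exp(\Omega(\Delta\epsilon^{-3/2}))$ | Corollary 2 |
| Fixed Matérn field only | $\tilde O(\Delta\epsilon^{-2})$ | Theorem 2 |

Section 2 fixes the setting and reviews earlier work. Section 3 gives the lower bound and its consequences, Section 4 gives the upper bound, and Section 5 concludes. The appendix contains the full proofs.

## 2. Preliminary

We write $\mathcal B(x,r)$ for a closed Euclidean ball and set $\mathcal B(r)=\mathcal B(0,r)$. Matrix variables carry the Frobenius norm. Derivatives $\nabla^j f$ carry the operator norm, which for other matrices is written $\|\cdot\|_{\rm op}$. The smallest eigenvalue is $\lambda_{\min}$.

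Let $\mathcal F_d$ be the class of $C^3$ functions $f:\mathbb R^d\to\mathbb R$ that are bounded below and satisfy $\|\nabla^2f\|\le1$ and $\|\nabla^3f\|\le1$ everywhere. Following [12, 9], a point $x$ is an *$\epsilon$-second-order stationary point* ($\epsilon$-SOSP) of $F$ if
$$\|\nabla F(x)\|\le\epsilon\quad\text{and}\quad\lambda_{\min}(\nabla^2F(x))\ge-\sqrt\epsilon .$$

### 2.1 Gradient Descent and Smoothing

Gradient descent on $F$ and its elapsed time are
$$x_{t+1}=x_t-\eta_t\nabla F(x_t),\qquad \tau_t=\sum_{u<t}\eta_u . \tag{1}$$
An adversary chooses $f\in\mathcal F_d$. A perturbation is then drawn once, and Eq. (1) runs on the perturbed function. We consider two models.

**Linear smoothing.** The perturbed function is
$$f_{b,\lambda}(x)=f(x)+\langle b,x\rangle+\tfrac\lambda2\|x\|^2,$$
where $b$ is the tilt and $\lambda\ge0$ is an optional weight decay.

**Matérn smoothing.** The perturbed function is $f+\sigma W$. Here $W$ is the centered stationary Gaussian field with $\mathbb E\,W(x)W(y)=\int e^{i\langle\xi,x-y\rangle}p(\xi)\,d\xi$, where
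$$p(\xi)=\frac{\Gamma(m)}{(2\pi)^{d/2}\Gamma(\nu)}\Big(1+\frac{\|\xi\|^2}{2}\Big)^{-m},\qquad m=\nu+\frac d2 . \tag{2}$$
This is the Matérn field of smoothness $\nu$ [14]. The density $p$ is that of $Z/\sqrt u$ for independent $Z\sim\mathcal N(0,I_d)$ and $u\sim\mathrm{Gamma}(\nu,1)$. Thus $W$ has unit variance, and its correlation length depends on neither $d$ nor $\epsilon$.

### 2.2 Related Studies

Lee et al. [11] proved almost sure avoidance of strict saddles through the stable manifold theorem. Ge et al. [6] obtained polynomial rates for noisy gradients. Jin et al. [9, 10] reduced the dimension dependence to polylogarithmic by showing that the set of points stuck near a saddle is thin. We use their argument in Lemma 6.

Du et al. [5] proved an $e^{\Omega(d)}$ lower bound for random initialization, and Zuo [19] gave an exponential example in the plane. Both concern an unperturbed objective. We take from [5] the idea that waiting at one saddle lengthens the wait at the next.

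Davis and Drusvyatskiy [4] and Ubl et al. [17] used tilts to obtain strict saddle properties. These results give qualitative escape guarantees and do not bound the total running time polynomially.

Our proofs also use three classical ideas. Connections between saddles can persist under perturbations that preserve a symmetry [7]. Every real matrix with positive determinant is a product of positive definite matrices [2]. Finally, Gaussian fields with polynomial spectral tails are strongly locally nondeterministic [13, 18]. Lemma 5 is a version of this last property for gradients, with polynomial dependence on the dimension.

## 3. The Exponential Lower Bound

### 3.1 The Existence of Hard Objectives

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. For every $\epsilon\in(0,c]$ and $\Delta\ge1$, there exist a $C^\infty$ function $f\in\mathcal F_{13}$ with $f-\inf f\le\Delta$ on $\mathcal B(\sqrt\Delta)$, and a closed half-space $\mathcal H$ on which $f$ is a strongly convex quadratic, such that the following hold for all $\|b\|\le\epsilon$ and $0\le\lambda\le\epsilon^2/\Delta$.*

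*(i) Every $\epsilon$-SOSP of $f_{b,\lambda}$ lies in $\mathcal H$.*

*(ii) For every $x_0\in\mathcal B(\sqrt\Delta)$ and every sequence $\eta_t\in[0,2]$, gradient descent on $f_{b,\lambda}$ stays outside $\mathcal H$ as long as*
$$\tau_t\le\exp\big(c\,\Delta\,\epsilon^{-3/2}\big).$$

Part (i) says that the landscape is benign, with no spurious local minimum. Since it includes $b=0$ and $\lambda=0$, the first $\frac12\exp(c\Delta\epsilon^{-3/2})$ iterates contain no $\epsilon$-SOSP of either the perturbed or the original objective.

The construction uses a symmetry too large for one tilt to break. Let $X\in\mathbb R^{3\times2}$, and call a function *invariant* if it is a smooth function of $X^\top X$. Its gradient has the form $XS$, where $S=S(X)$ is a symmetric $2\times2$ matrix. A gradient step on an invariant function plus $-\langle B,X\rangle+\frac\lambda2\|X\|^2$ is therefore
$$X^+=X-\eta(XS-B+\lambda X).$$
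Whatever $B$ is, some unit vector $v\in\mathbb R^3$ is orthogonal to both of its columns. For this vector,
$$v^\top X^+=v^\top X\,\big(I-\eta(S+\lambda I)\big). \tag{3}$$
Hence the subspace $\{X:v^\top X=0\}$ is exactly invariant, for every tilt and every step size.

We use two such matrices and a scalar clock. The clock steers one matrix to a saddle whose only unstable direction is transverse to this subspace, and then stops until the matrix escapes. Meanwhile the other matrix contracts toward its own invariant subspace. The two exchange roles, and our lower bound on the wait doubles in each round. Appendix A gives the full proof.

### 3.2 Examples and Corollaries

Theorem 1 is deterministic, so it applies to any joint law of the tilt, the start, and the step sizes. In this subsection, $f$ is the function of Theorem 1 and $T_*=\frac12\exp(c\Delta\epsilon^{-3/2})$.

**Example related to Gaussian tilts.** A standard Gaussian vector in $\mathbb R^{13}$ satisfies $\mathbb P(\|Z\|>u)\le e^{-(u-\sqrt{13})^2/2}\le e^{-u^2/8}$ for $u\ge8$. This gives the following.

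**Corollary 1.** *Let $\Delta\ge64$ and $0<\sigma\le\epsilon/8$. Let $x_0\sim\mathcal N(0,I)$ and $b\sim\mathcal N(0,\sigma^2I)$, independent or not. With probability at least $1-e^{-\Delta/8}-e^{-\epsilon^2/(8\sigma^2)}$, gradient descent on $f_{b,0}$ with any steps in $[0,2]$ needs more than $T_*$ iterations to reach an $\epsilon$-SOSP.*

Fixing $\epsilon$ and $\sigma$ and letting $\Delta$ grow rules out every smoothed bound that is polynomial in $d$, $\Delta$, $1/\epsilon$, and $1/\sigma$.

**Example related to decay toward the initialization.** The penalty $\frac\lambda2\|x-x_0\|^2$ keeps the initial randomness in every update. Along a descent path its gradient has norm at most $\sqrt{2\lambda\Delta}$, so $\lambda=\epsilon^2/\Delta$ is the natural strength for accuracy of order $\epsilon$. Up to a constant, the penalized objective is $f_{b,\lambda}$ with $b=-\lambda x_0$.

**Corollary 2.** *For every $x_0\in\mathcal B(\sqrt\Delta)$ and $0\le\lambda\le\epsilon^2/\Delta$, gradient descent from $x_0$ on $f(x)+\frac\lambda2\|x-x_0\|^2$ with any steps in $[0,2]$ needs more than $T_*$ iterations to reach an $\epsilon$-SOSP.*

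Both corollaries cover random step sizes, clipping of the gradient norm, and backtracking line search, provided that the resulting scalar step is at most $2$.

## 4. Convergence under Matérn Smoothing

A tilt is determined everywhere by its gradient at one point. The gradient of a Matérn field, in contrast, remains random at a point even when the field is known outside a small ball around it. This is enough for fast escape.

**Theorem 2.** *For every $\nu>4$ there is a constant $C_\nu$ with the following property. Let $f\in\mathcal F_d$, and fix $x_0$ with $f(x_0)-\inf f\le\Delta$, where $\Delta\ge1$. Let $\epsilon,\delta,\sigma\in(0,1]$ and $\eta\in(0,1/4]$. Set*
$$\iota=C_\nu\log\frac{d\Delta}{\eta\epsilon\delta\sigma},$$
*and assume $\sigma\sqrt{d\iota}\le1$. With probability at least $1-\delta$ over $W$, gradient descent on $F=f+\sigma W$ with constant step $\eta$ visits an $\epsilon$-SOSP of $F$ within*
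$$O\Big(\frac{\Delta\,\iota^4}{\eta\,\epsilon^2}\Big)$$
*iterations. If $\sigma\sqrt{d\iota}\le\epsilon$, this point is also a $4\epsilon$-SOSP of $f$.*

The bound has the same form as that of perturbed gradient descent [9], although the iteration is deterministic and the start is arbitrary. The condition on $\sigma$ only keeps the perturbation from dominating the smoothness constants of $f$. Even an exponentially small amplitude gives polynomial time.

The proof uses the fact that a descent path cannot revisit a place where the gradient was appreciable. Earlier iterates have higher values and later iterates have lower values, so a small ball around the current iterate is queried exactly once. Conditionally on the field outside this ball, that query acts as fresh noise, while the map governing all the other steps is fixed. Appendix B gives the full proof.

## 5. Conclusions

The exponential escape time of gradient descent survives linear smoothing in fixed dimension, even together with a random start, random step sizes, and decay toward the initialization. Matérn smoothing removes it and recovers the rate of noise injection.

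We have not optimized the dimension 13 or the constant in Theorem 1, and that theorem does not cover unbounded steps or coordinatewise preconditioning. Theorem 2 concerns an infinite-dimensional perturbation. Intermediate models, such as general random quadratics and analytic Gaussian fields, remain open.

# Appendix

Auxiliary symbols are local to each of the two parts below.

## A. Full Proof of Theorem 1

We first build a saddle that traps one matrix, then a potential that steers the matrix into it. We assemble these at unit scale in Lemma 3 and rescale at the end.

### A.1 The Trap

Let $E\in\mathbb R^{3\times2}$ consist of $I_2$ on top of a zero row. Define
$$Y_*=\operatorname{diag}(3,-1),\qquad X_*=EY_*,\qquad S_*=Y_*^{-1},\qquad G_*=Y_*^2 .$$
The *rest* and *trap* potentials are the invariant functions
$$U_\circ(X)=4\|X\|^2,\qquad U_*(X)=\tfrac12\operatorname{tr}(S_*X^\top X)+\tfrac14\|X^\top X-G_*\|^2 .$$
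We have $\nabla U_*(X)=X(S_*+X^\top X-G_*)$. Hence $\nabla U_\circ(E/8)=\nabla U_*(X_*)=E$. We also note that
$$\|X-X_*\|\le\tfrac1{50}\quad\Longrightarrow\quad\|X^\top X-G_*\|\le\tfrac6{50}+\tfrac1{2500}<\tfrac18 . \tag{4}$$

**Lemma 1.** *There is $\rho\in(0,1/100]$ with the following property. Let $\|B-E\|\le\rho$ and $0\le\lambda\le\rho$, and let $v$ be a unit vector with $v^\top B=0$. Run gradient descent on $U_*(X)-\langle B,X\rangle+\frac\lambda2\|X\|^2$ with steps in $[0,\rho]$, from a point with $\|X_0-X_*\|\le\rho$. Then $\|X_t-X_*\|\le1/50$ for every $t$ such that*
$$e^{3\tau_t/2}\,\|v^\top X_0\|\le\rho .$$

*Proof.* For $Y\in\mathbb R^{2\times2}$, put $V(Y)=U_*(EY)-\operatorname{tr}Y$. Then $\nabla V(Y_*)=0$. The second derivative at $Y_*$ in the direction $H=(h_{ij})$ is
$$\operatorname{tr}(HS_*H^\top)+\tfrac12\|Y_*H+H^\top Y_*\|^2=\tfrac{55}3h_{11}^2+h_{22}^2+8h_{12}^2-6h_{12}h_{21}+\tfrac43h_{21}^2 .$$
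This form is positive definite because $8\cdot\frac43>9$. Choose $r\le1/50$ and $\mu\in(0,1)$ such that $\mu I\preceq\nabla^2V\preceq\mu^{-1}I$ on $\mathcal B(Y_*,r)$. Take $\rho\le\min\{r,\mu\}$.

We prove $\|X_t-X_*\|\le r$ by induction over the times in the statement. Suppose that this holds at all $u<t$. By Eqs. (3) and (4),
$$\|v^\top X_u\|\le e^{3\tau_u/2}\|v^\top X_0\|\le\rho\qquad(u\le t).$$
Let $Y_u$ be the top $2\times2$ block of $X_u$, and let $w_u$ be its last row. For small $\rho$, the step from $t-1$ to $t$ has length at most $1$, so $\|Y_u\|\le5$ for $u\le t$. Also $\|v^\top E\|=\|v^\top(E-B)\|\le\rho$, and hence $|v_3|\ge1/2$. The identity $v^\top X_u=v^\top EY_u+v_3w_u$ now gives $\|w_u\|\le12\rho$ for $u\le t$.

Consequently, the top block of the gradient at $X_u$ differs from $\nabla V(Y_u)$ by at most $C\rho$, for an absolute constant $C$. For $u<t$ we obtain
$$\|Y_{u+1}-Y_*\|\le(1-\mu\eta_u)\|Y_u-Y_*\|+C\rho\,\eta_u .$$
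Thus $\|Y_t-Y_*\|\le\max\{1,C/\mu\}\rho$. Together with $\|w_t\|\le12\rho$, this closes the induction when $\rho$ is small enough. $\square$

We fix this $\rho$ from now on.

### A.2 Steering into the Trap

**Lemma 2.** *There exist $R\ge4$ and a smooth function $U(s,X)$ of $s\in\mathbb R$ and $X^\top X$ such that:*

1. *$U=U_\circ$ if $s\notin(1,13)$ or $\|X\|\ge R$;*
2. *$U=U_*$ if $s\in[8,12]$ and $\|X\|\le4$;*
3. *the solution of $X'(s)=E-\nabla_XU(s,X(s))$ with $X(0)=E/8$ satisfies $\|X(9)-X_*\|\le\rho/2$.*

*Proof.* We first recall why every $2\times2$ matrix of positive determinant is a product of symmetric positive definite matrices (cf. [2]). Such products form a group. For positive definite $P_1,P_2$, this group contains the rotation in the polar decomposition of $P_1P_2$. That rotation depends continuously on $(P_1,P_2)$. It equals $I$ when $P_1=I$, and it differs from $I$ when $P_1$ and $P_2$ do not commute. The group therefore contains an arc of rotations, hence all rotations. Polar decomposition then gives the claim.

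Choose symmetric $S_1,\dots,S_J$ with
$$\tfrac18\,e^{-S_1}\cdots e^{-S_J}=\operatorname{diag}(-1,-5).$$
For $0<h<1/J$, consider the potential that is piecewise constant in $s$ and equals, in order:

- $U_\circ$ until $s=2$;
- $\frac1{2h}\operatorname{tr}(S_jX^\top X)$ for a duration $h$, for $j=1,\dots,J$;
- $0$ for a duration $4$;
- $U_*$ until $s=12.5$, and $U_\circ$ afterwards.

The solution stays at $E/8$ until $s=2$. The $j$-th pulse maps $X$ to $Xe^{-S_j}+O(h)$, so after the pulses $X=E\operatorname{diag}(-1,-5)+O(h)$. The next interval adds $4E$ and gives $X_*+O(h)$. Since $X_*$ is an equilibrium under $U_*$, Grönwall's inequality yields $X(9)=X_*+O(h)$. Fix $h$ so that the error is at most $\rho/4$.

Next, convolve the potential in $s$ with a smooth probability density of small support. The potential is a combination of finitely many fixed polynomials in $X^\top X$. Under this smoothing their coefficients stay bounded and converge in $L^1[0,9]$. By Grönwall's inequality, a sufficiently narrow kernel changes $X(9)$ by at most $\rho/4$. The smoothed potential $\tilde U$ still equals $U_\circ$ outside $(1,13)$ and $U_*$ on $[8,12]$.

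Finally, set $U=U_\circ+\zeta(\|X\|^2)(\tilde U-U_\circ)$. Here $\zeta$ is smooth and compactly supported, and $\zeta(\|X\|^2)=1$ on an open ball containing $\mathcal B(4)$ and the trajectory over $[0,9]$. $\square$

### A.3 The Objective at Unit Scale

Fix the following smooth functions of one variable.

- A function $\chi\ge0$, supported in $(10,12)$, with $\chi'\ge2$ on $[10.5,11]$.
- A nonincreasing $\omega_1$ that equals $1$ on $(-\infty,10]$ and $0$ on $[11,\infty)$.
- A nonincreasing $\omega_2$ that equals $1$ on $(-\infty,5/4]$ and $0$ on $[3/2,\infty)$.
- A convex $\psi$ with $\psi(s)=-s$ for $s\le0$ and $\psi'(s)=s-2$ for $s\ge3/2$.

Write $G=X^\top X$ and $\omega(X)=\omega_1(G_{11})\,\omega_2(G_{22})$. For a constant $M$, define
$$\Phi(s,X)=U(s,X)-U_\circ(X)+M^2\chi(s)\,\omega(X).$$
This function is invariant in $X$ and supported in $[1,13]\times\mathcal B(R)$. We call its last term the *gate*.

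A point of $\mathbb R^{13}$ is written $x=(z,X^0,X^1)$, and $s=z/M$ is the *clock*. For an integer $K\ge1$ and a constant $A$, put $p_k=AK+14k$ and
$$f_K(x)=M^2\psi(s-p_K)+\sum_{i=0}^1\big(U_\circ(X^i)-\langle E,X^i\rangle\big)+\sum_{k=0}^{K-1}\Phi\big(s-p_k,\,X^{k\bmod2}\big).$$
Let $\mathcal H_K=\{s\ge p_K+3/2\}$.

**Lemma 3.** *There are constants $M,A,C_0\ge1$ and $c_0\in(0,1)$, independent of $K$, such that the following hold whenever $F=f_K+\langle b,x\rangle+\frac\lambda2\|x\|^2$ with $\|b\|\le c_0$ and $0\le\lambda\le c_0/K$.*

*(a) The second and third derivatives of $f_K$ are bounded by $C_0$. On $\mathcal B(\sqrt K)$ we have $f_K-\inf f_K\le C_0K$. On $\mathcal H_K$, the function $f_K$ is a strongly convex quadratic.*

*(b) Every $x\notin\mathcal H_K$ satisfies $\|\nabla F(x)\|\ge1$ or $\lambda_{\min}(\nabla^2F(x))\le-1/4$.*

*(c) Gradient descent on $F$ from $\mathcal B(\sqrt K)$ with steps in $[0,c_0]$ stays outside $\mathcal H_K$ while $\tau_t\le2^K$.*

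*Proof.* The constants are chosen in the following order. First, $M\ge\max\{100,\sup|\partial_sU|\}$ is large in terms of $U$ and $\rho$. Next, $A\ge\max\{4,\log M\}$ is large in terms of the preceding data. Last, $c_0\le\min\{\rho,1/(M(A+16))\}$ is small in terms of all of them. In particular, $\lambda M(p_K+2)\le1$.

**Part (a).** The translates of $\Phi$ have disjoint supports in $s$ and bounded derivatives of every order. The derivatives $\psi''$ and $\psi'''$ are bounded, and the remaining terms are quadratic. Moreover, $f_K$ is bounded below independently of $K$, and it is $O(K)$ on $\mathcal B(\sqrt K)$. On $\mathcal H_K$, all translates of $\Phi$ vanish and $\psi''=1$.

**Part (b).** Suppose first that, for some $k<K$, we have $s-p_k\in(10,12)$ and the matrix $X=X^{k\bmod2}$ satisfies $G_{11}\le11$ and $G_{22}\le3/2$. Then $\|X\|<4$, so $U=U_*$ near this point.

Take a unit vector $v'$ with $v'^\top X=0$, and let $e_2=(0,1)^\top$. Along the line $X+hv'e_2^\top$, the Gram matrix is $G+h^2e_2e_2^\top$. The second derivative of $F$ along this line at $h=0$ is therefore
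$$G_{22}-2+2M^2\chi(s-p_k)\,\omega_1(G_{11})\,\omega_2'(G_{22})+\lambda\le-\tfrac12+\lambda\le-\tfrac14 .$$

At every other point outside $\mathcal H_K$, the gates do not contribute to $\partial_zF$. Since $\psi'\le-1/2$ and $\lambda z\le1$ there,
$$\partial_zF\le-\tfrac M2+\tfrac1M\sup|\partial_sU|+c_0+1\le-1 .$$

**Part (c).** Let $t_k$ be the first time at which $s_t\ge p_k$. We may assume $t_K<\infty$, since otherwise $\mathcal H_K$ is never reached.

*Step 1: the clock.* If $p_k\le s_t<p_{k+1}$ with $k<K$, then
$$s_{t+1}=s_t+\eta_t\big(1-\chi'(s_t-p_k)\,\omega(X_t^{k\bmod2})+e_t\big),\qquad|e_t|\le3/M . \tag{5}$$
The error $e_t$ collects $M^{-2}\partial_sU$, the tilt, and the weight decay. The same formula holds without the gate term for $-K\le s_t<p_0$.

For small $c_0$, the clock moves by at most $1/4$ per step. Outside the gate intervals $(p_k+10,p_k+12)$, it moves to the right at speed at most $2$. Hence $-K\le s_t<p_0$ for $t<t_0$, and $p_k\le s_t<p_{k+1}$ for $t_k\le t<t_{k+1}$. Also $s_{t_k}-p_k\le2c_0$.

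During $[t_k,t_{k+1})$, we call $X^{k\bmod2}$ *active* and the other matrix *idle*. Both are idle before $t_0$.

*Step 2: idle matrices.* Let $b^i$ be the block of $b$ belonging to $X^i$. Put $B^i=E-b^i$ and $\bar X^i=B^i/(8+\lambda)$. Then $\|\bar X^i\|\le1$ and $\|\bar X^i-E/8\|\le c_0$. An idle matrix obeys
$$X^i_{t+1}-\bar X^i=\big(1-(8+\lambda)\eta_t\big)(X^i_t-\bar X^i), \tag{6}$$
and the factor lies in $[0,e^{-8\eta_t}]$.

By Step 1, $\tau_{t_0}\ge(A-1)K/2$. Thus, for both matrices,
$$\|X^i_{t_0}-\bar X^i\|\le(\sqrt K+1)\,e^{-4(A-1)K}\le e^{-A}. \tag{7}$$
From $t_0$ on, both matrices stay in $\mathcal B(R+1)$. Indeed, a step from $\mathcal B(R)$ has length at most $1$ when $c_0$ is small in terms of $M$. Outside $\mathcal B(R)$, Eq. (6) holds even for the active matrix, and it does not increase the norm.

Put $A_k=2^kA$. We prove by induction on $k<K$ that
$$\big\|X^{k\bmod2}_{t_k}-\bar X^{k\bmod2}\big\|\le e^{-A_k}\qquad\text{and}\qquad\tau_{t_{k+1}}-\tau_{t_k}>A_k/2 . \tag{8}$$
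Eq. (7) gives the first inequality for $k=0$. Assume the first inequality for some $k$, and drop the superscript of the active matrix. Choose a unit vector $v$ with $v^\top B=0$. Since $v^\top\bar X=0$,
$$\|v^\top X_{t_k}\|\le e^{-A_k}\qquad\text{and}\qquad\|X_{t_k}-E/8\|\le2/M .$$

*Step 3: entering the trap.* Write $\hat s_t=s_t-p_k$ and $\hat\tau_t=\tau_t-\tau_{t_k}$. By induction from Eq. (5), as long as $0\le\hat\tau_t\le9+c_0$, the gate vanishes and
$$|\hat s_t-\hat\tau_t|\le2c_0+3\hat\tau_t/M\le32/M .$$
Since $t_{k+1}<\infty$, there is a first time $t'$ with $\hat\tau_{t'}\ge9$. It satisfies $\hat s_{t'}\in[8.5,9.5]$.

The map $\nabla_XU$ is globally Lipschitz in $(s,X)$. Hence, for $t_k\le t<t'$,
$$X_{t+1}=X_t+\eta_t\big(E-\nabla_XU(\hat\tau_t,X_t)+O(1/M)\big),$$
where the implied constant depends only on $U$ and $R$. This is an Euler scheme for the equation in Lemma 2. Its steps are at most $1/M$ and its initial error is at most $2/M$. The discrete Grönwall inequality gives $\|X_{t'}-X(9)\|=O(1/M)$, with the same dependence of the constant. For large $M$ we conclude that
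$$\|X_{t'}-X_*\|\le\rho .$$

During these steps, the matrix $S$ in Eq. (3) is bounded in terms of $U$ and $R$, and the elapsed time is at most $10$. Therefore
$$\|v^\top X_{t'}\|\le C_1e^{-A_k},$$
where $C_1$ depends only on $U$ and $R$.

*Step 4: waiting.* Suppose that $\hat s_t\in[8,11]$ and $\|X_t-X_*\|\le1/50$. By Eq. (4), $\omega=1$ in a neighborhood of $X_t$. The gate thus exerts no force on the matrix, whose update is exactly that of Lemma 1.

By Eq. (5), the clock then moves right on $[8,10]$ and left on $[10.5,11]$. Its steps are at most $1/4$, so $\hat s_{t+1}\in[8,11]$.

Choose $A$ such that $C_1e^{-A/4}\le\rho$. If $t\ge t'$ and $\tau_t-\tau_{t'}\le A_k/2$, then
$$e^{3(\tau_t-\tau_{t'})/2}\,\|v^\top X_{t'}\|\le C_1e^{-A_k/4}\le\rho .$$
Lemma 1 and induction on $t$ show that $\hat s_t\in[8,11]$ and $\|X_t-X_*\|\le1/50$ at all such times. Since $\hat s_{t_{k+1}}\ge14$, the second inequality of Eq. (8) follows.

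*Step 5: doubling.* The other matrix is idle throughout $[t_k,t_{k+1})$. By Eq. (6), its distance from its equilibrium at time $t_{k+1}$ is at most
$$(R+2)\,e^{-4A_k}\le e^{-2A_k}=e^{-A_{k+1}},$$
provided $e^{2A}\ge R+2$. This is the first inequality of Eq. (8) for $k+1$.

Finally, $\tau_{t_K}>A_{K-1}/2\ge2^K$, and $\mathcal H_K$ is not reached before $t_K$. $\square$

### A.4 Rescaling

Set
$$\theta=\min\{1/C_0,\,c_0/2\},\qquad\ell=5\sqrt\epsilon/\theta,\qquad K=\lfloor\Delta/\ell^3\rfloor .$$
If the constant $c$ in Theorem 1 is small enough, then $\ell\le1/2$ and $K\ge\Delta/(2\ell^3)$. Define $f(x)=\theta\ell^3f_K(x/\ell)$ and $\mathcal H=\ell\,\mathcal H_K$.

By Lemma 3(a), $f\in\mathcal F_{13}$ and $f-\inf f\le\Delta$ on $\mathcal B(\ell\sqrt K)$. This ball contains $\mathcal B(\sqrt\Delta)$, because $\ell^2K\ge\Delta/(2\ell)\ge\Delta$.

We have $f_{b,\lambda}(x)=\theta\ell^3F(x/\ell)$, where $F$ is $f_K$ with tilt $\tilde b=b/(\theta\ell^2)$ and weight decay $\tilde\lambda=\lambda/(\theta\ell)$. These parameters satisfy
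$$\|\tilde b\|\le\frac\theta{25}\le c_0,\qquad\tilde\lambda K\le\frac{\epsilon^2}{\theta\ell^4}\le c_0 .$$
Since $\theta\ell^2>\epsilon$ and $\theta\ell/4>\sqrt\epsilon$, Lemma 3(b) gives part (i).

The points $x_t/\ell$ follow gradient descent on $F$ with steps $\theta\ell\eta_t\le\min\{c_0,\eta_t\}$. By Lemma 3(c), $x_t\notin\mathcal H$ while $\tau_t\le2^K$. For small $c$ we have $2^K\ge\exp(c\Delta\epsilon^{-3/2})$, which gives part (ii). $\square$

## B. Full Proof of Theorem 2

We need two properties of the field and one property of gradient descent. Constants $C$ and $c$ in this part depend only on $\nu$.

### B.1 Three Lemmas

**Lemma 4.** *The field $W$ has a $C^3$ version. For $R\ge2$, with probability at least $1-\delta$,*
$$\max_{0\le j\le3}\ \sup_{x\in\mathcal B(x_0,R)}\|\nabla^jW(x)\|\le C\sqrt{d\log R+\log(1/\delta)} .$$

*Proof.* Since $\nu>4$, the mixture representation of $p$ gives $\int\langle\xi,e\rangle^8p(\xi)\,d\xi\le C$ for every unit vector $e$. By Hölder's inequality, the mean-square derivatives $\nabla^jW(x)[e,\dots,e]$ with $j\le3$ have variance at most $C$. They are also $C$-Lipschitz as maps from $(x,e)$ to $L^2$. Kolmogorov's criterion gives continuous versions of these derivatives, and hence a $C^3$ version of $W$.

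In the $L^2$ metric, the covering numbers of $\mathcal B(x_0,R)\times\mathbb S^{d-1}$ are at most $(1+CR/u)^{2d}$ at scale $u$. Dudley's entropy bound shows that the expected suprema are at most $C\sqrt{d\log R}$. By the Borell–TIS inequality, each supremum exceeds its mean by $u$ with probability at most $e^{-u^2/C}$; see [1] for both results. The norm of a symmetric multilinear form on Euclidean space is attained on the diagonal, which finishes the proof. $\square$

**Lemma 5.** *For every $x\in\mathbb R^d$ and $0<r\le1$,*
$$\operatorname{Cov}\big(\nabla W(x)\ \big|\ W(y),\ \|y-x\|>r\big)\succeq\alpha I,\qquad\alpha=c\,(r/d^2)^{2\nu}.$$

*Proof.* We bound $p$ below by a multiple of a density whose characteristic function has compact support. Put
$$N=\lceil m^2\rceil\ge d,\qquad a=\frac r{2N\sqrt d},\qquad\beta=\frac{2a^2}3,\qquad u_0=N\beta=\frac{r^2}{6Nd}.$$
Let
$$q(\xi)=Z^{-d}\prod_{i=1}^d\Big(\frac{\sin a\xi_i}{a\xi_i}\Big)^{2N},$$
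where $Z$ makes $q$ a probability density. Its characteristic function $\hat q$ is supported in $[-2Na,2Na]^d\subseteq\mathcal B(r)$.

The inequalities $\sin t/t\ge1-t^2/6$ and $\Gamma(y+\frac12)\le\sqrt y\,\Gamma(y)$ give
$$Z\ge\frac1a\int\Big(1-\frac{t^2}6\Big)_+^{2N}dt=\frac{\sqrt{6\pi}\,\Gamma(2N+1)}{a\,\Gamma(2N+3/2)}\ge\frac1a\sqrt{\frac{6\pi}{2N+1}} .$$
Hence $Z^{-d}\le(u_0/2\pi)^{d/2}(1+\frac1{2N})^{d/2}\le2(u_0/2\pi)^{d/2}$.

We also use $(\sin t/t)^2\le(1+t^2/3)^{-1}$, which amounts to $\sin^{-2}t\ge t^{-2}+1/3$. For $|t|\ge\pi$ this is immediate. For $|t|<\pi$ it follows from $\sin^{-2}t=\sum_{k\in\mathbb Z}(t-k\pi)^{-2}$, by pairing $k$ with $-k$ and using convexity. Therefore
$$q(\xi)\le Z^{-d}\big(1+\beta\|\xi\|^2/2\big)^{-N}.$$

Set $v=\beta(1+\|\xi\|^2/2)$. Then $1+\beta\|\xi\|^2/2\ge(1-\beta)(1+v)$, and $(1-\beta)^N\ge1-u_0\ge1/2$. By Eq. (2),
$$\frac{q(\xi)}{p(\xi)}\le\frac{4\,\Gamma(\nu)}{\Gamma(m)}\,u_0^{d/2}\beta^{-m}\,\frac{v^m}{(1+v)^N}.$$
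The last fraction is largest at $v=m/(N-m)$. Since $N\ge m^2$, its maximum is
$$(m/N)^m(1-m/N)^{N-m}\le e\,\big(m/(eN)\big)^m .$$
Stirling's bound $\Gamma(m)\ge\sqrt{2\pi/m}\,(m/e)^m$ now yields
$$q/p\le C\sqrt m\,u_0^{-\nu}\le C(d^2/r)^{2\nu}.$$
Thus $p\ge\alpha q$ for a suitable constant $c$.

Let $e$ be a unit vector. Take finitely many points $y_j$ with $\|y_j\|>r$ and real coefficients $a_j$. Then
$$\mathbb E\Big(\partial_eW(x)-\sum_ja_jW(x+y_j)\Big)^2\ge\alpha\int\Big|i\langle\xi,e\rangle-\sum_ja_je^{i\langle\xi,y_j\rangle}\Big|^2q\,d\xi\ge\alpha\int\langle\xi,e\rangle^2q\,d\xi .$$
In the last step the cross terms vanish, because they are multiples of $\partial_e\hat q(y_j)=0$.

Since $q$ is a product of identical even densities, the last integral equals $\int\xi_1^2q\,d\xi$. This is at least $2$, because $\hat q(re_1)=0$ gives
$$1=\int(1-\cos r\xi_1)\,q\,d\xi\le\frac{r^2}2\int\xi_1^2q\,d\xi .$$
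For a Gaussian field, the conditional variance is the infimum of these linear prediction errors. The lemma follows. $\square$

The next lemma is the coupling argument of Jin et al. [9, 10], in the form that we need.

**Lemma 6.** *Let $\eta\in(0,1/4]$, let $n\ge1$ be an integer, and set $\varrho=1/(5\eta n)$. Suppose that $\|\nabla^2F\|\le2$ and $\|\nabla^3F\|\le2$ on $\mathcal B(x,\varrho)$. Suppose also that $\lambda_{\min}(\nabla^2F(x))\le-\sqrt\epsilon$, with unit eigenvector $e$. If two gradient descent orbits $y_0,\dots,y_n$ and $y_0',\dots,y_n'$ stay in $\mathcal B(x,\varrho)$ and $y_0-y_0'$ is parallel to $e$, then*
$$\|y_0-y_0'\|\le4\varrho\,(1+\eta\sqrt\epsilon)^{-n}.$$

*Proof.* Let $P=I-\eta\nabla^2F(x)$ and $a=\|P\|_{\rm op}$. Since $P\succ0$, we have $Pe=ae$ and $a\ge1+\eta\sqrt\epsilon$. The differences of the two orbits satisfy
$$y_{k+1}-y_{k+1}'=(P+J_k)(y_k-y_k'),\qquad\|J_k\|_{\rm op}\le2\eta\varrho=\frac2{5n}.$$
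Expanding the product gives
$$\|(P+J_{n-1})\cdots(P+J_0)-P^n\|_{\rm op}\le a^n(e^{2/5}-1)\le a^n/2 .$$
Hence $2\varrho\ge\|y_n-y_n'\|\ge\frac12a^n\|y_0-y_0'\|$. $\square$

### B.2 Proof of the Theorem

Write $g_t=\|\nabla F(x_t)\|$, and define
$$n=\Big\lceil\frac\iota{\eta\sqrt\epsilon}\Big\rceil,\qquad\varrho=\frac1{5\eta n},\qquad g_*=\frac\varrho{2\eta n},\qquad T=\Big\lceil\frac{4\Delta}{\eta g_*^2}\Big\rceil,$$
$$\underline g=\min\Big\{g_*,\frac{\sigma\delta}{3\sqrt\nu}\Big\},\qquad r=\frac{\eta\underline g}{16},\qquad\bar T=T+n+1,\qquad R=\Delta(\bar T+2).$$
We may assume $\iota\ge1$. Then $n\ge4$, $\varrho\le1/5$, and $\epsilon/(40\iota^2)\le g_*\le\epsilon/10$. In particular, $T=O(\Delta\iota^4/(\eta\epsilon^2))$.

Let $\alpha$ be given by Lemma 5 for this $r$. The quantities $T$, $R$, and $1/\alpha$ are bounded by polynomials in $\iota$ and $d\Delta/(\eta\epsilon\delta\sigma)$ that depend only on $\nu$. Taking $C_\nu$ large therefore ensures two facts. First,
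$$\kappa:=\frac{e^{-\iota/2}}{\eta\sigma\sqrt\alpha}\le\frac\delta{3(T+1)}. \tag{9}$$
Second, by Lemma 4, the event
$$\mathcal E=\big\{\|\nabla^jW\|\le\sqrt{d\iota}\ \text{ on }\mathcal B(x_0,R)\text{ for }0\le j\le3\big\}$$
has probability at least $1-\delta/3$.

Moreover, $\partial_1F(x_0)$ is Gaussian with variance $\sigma^2/(\nu-1)$. Hence $\mathbb P(g_0<\underline g)\le\delta/3$.

**Step 1: descent and separation.** On $\mathcal E$, the second and third derivatives of $F$ are bounded by $2$ on $\mathcal B(x_0,R)$. Also $|F-f|\le1$ and $\|\nabla F-\nabla f\|\le1$ there.

Suppose that $x_t\in\mathcal B(x_0,t\Delta)$ and $F(x_t)\le F(x_0)$, with $t\le\bar T$. Then $f(x_t)-\inf f\le3\Delta$, so $\|\nabla f(x_t)\|\le\sqrt{6\Delta}$ by smoothness of $f$. The next step has length at most $(\sqrt{6\Delta}+1)/4\le\Delta$ and stays in $\mathcal B(x_0,R)$. By induction, for all $t\le\bar T$,
$$F(x_{t+1})\le F(x_t)-\tfrac34\eta g_t^2,\qquad\tfrac12g_t\le g_{t+1}\le\tfrac32g_t,\qquad F(x_0)-F(x_t)\le3\Delta . \tag{10}$$

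For distinct $u,t\le\bar T$, Eq. (10) gives $|F(x_u)-F(x_t)|\ge\frac13\eta g_t^2$. On $\mathcal B(x_t,\eta g_t/4)$, however, smoothness gives $|F-F(x_t)|\le(\frac14+\frac1{64})\eta g_t^2$. Consequently, on $\mathcal E$,
$$g_t\ge\underline g\quad\Longrightarrow\quad\|x_u-x_t\|>4r\ \text{ for all }u\le\bar T,\ u\ne t. \tag{11}$$

**Step 2: stalls are unlikely.** Say that the run *stalls* at $t\le T$ if $x_t$ is not an $\epsilon$-SOSP of $F$, if $g_t\ge\underline g$, and if
$$g_{t+1}+\dots+g_{t+k}<kg_*\qquad\text{for all }1\le k\le n.$$
On $\mathcal E$, a stall implies $g_t\le2g_{t+1}<2g_*\le\epsilon$. Since $\eta(n+2)g_*\le\varrho$, it follows that
$$\lambda_{\min}(\nabla^2F(x_t))<-\sqrt\epsilon\qquad\text{and}\qquad x_{t+1},\dots,x_{t+n+1}\in\mathcal B(x_t,\varrho). \tag{12}$$

Fix $t\le T$. Partition $\mathbb R^d$ into countably many deterministic Borel cells $Q_j\subseteq\mathcal B(z_j,r)$, and put $D_j=\mathcal B(z_j,2r)$. Every $x\in Q_j$ satisfies
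$$\mathcal B(x,r)\subseteq D_j\subseteq\mathcal B(x,3r).$$
Let $\mathcal G_j$ be the $\sigma$-algebra generated by $W$ outside $D_j$. The complement of $D_j$ is open, so $\mathcal G_j$ determines $\nabla F$ there. Hence the event
$$\mathcal A_j=\{x_0,\dots,x_{t-1}\notin D_j,\ x_t\in Q_j\}$$
belongs to $\mathcal G_j$, and $x_t$ is $\mathcal G_j$-measurable on it. The events $\mathcal A_j$ are disjoint.

On $\mathcal A_j$, let $\mathcal S_j$ be the set of points $y_0$ whose gradient descent orbit $y_0,\dots,y_n$ stays in $\mathcal B(x_t,\varrho)\setminus D_j$. This set is also determined by $\mathcal G_j$.

The field $\nabla W$ is the sum of its conditional mean given $\mathcal G_j$ and a Gaussian field independent of $\mathcal G_j$. Both summands have continuous versions, since their $L^2$ increments are bounded by those of $\nabla W$. Thus, on $\mathcal A_j$, the conditional law $\mu_j$ of $x_{t+1}$ is Gaussian. By Lemma 5, its covariance is at least $\eta^2\sigma^2\alpha I$.

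For any unit vector $e$, such a law is the convolution of a probability measure with $\mathcal N(0,\eta^2\sigma^2\alpha\,ee^\top)$. It therefore gives mass at most $\kappa$ to every Borel set whose intersections with lines parallel to $e$ have diameter at most $e^{-\iota/2}$. Define
$$\mathcal A_j'=\mathcal A_j\cap\{\mu_j(\mathcal S_j)\le\kappa\}\in\mathcal G_j .$$

Now suppose that $\mathcal E$ holds and the run stalls at $t$. Let $Q_j$ be the cell containing $x_t$. By Eqs. (11) and (12), the event $\mathcal A_j$ holds and $x_{t+1}\in\mathcal S_j$. By Lemma 6, the sections of $\mathcal S_j$ in some direction have diameter at most
$$4\varrho(1+\eta\sqrt\epsilon)^{-n}\le e^{-\iota/2}.$$
Hence $\mathcal A_j'$ holds as well. We have used $\mathcal E$ only for this inclusion of events and have not conditioned on it. Therefore
$$\mathbb P(\mathcal E\cap\{\text{stall at }t\})\le\sum_j\mathbb E\big[\mathbf 1_{\mathcal A_j'}\,\mu_j(\mathcal S_j)\big]\le\kappa\sum_j\mathbb P(\mathcal A_j)\le\kappa .$$
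By Eq. (9), with probability at least $1-\delta$, the event $\mathcal E$ holds, $g_0\ge\underline g$, and there is no stall at any $t\le T$.

**Step 3: counting.** Work on this event, and suppose that none of $x_0,\dots,x_T$ is an $\epsilon$-SOSP of $F$. Let $t\le T$ satisfy $g_t\ge\underline g$. Since the run does not stall at $t$, there is a least $k\in\{1,\dots,n\}$ with
$$g_{t+1}+\dots+g_{t+k}\ge kg_* .$$
By minimality, $g_{t+k}\ge g_*\ge\underline g$. By the Cauchy–Schwarz inequality, $\sum_{i=1}^kg_{t+i}^2\ge kg_*^2$.

Start at $t=0$ and repeat this argument from $t+k$. We reach a time $T'\in(T,T+n]$ with $\sum_{u=1}^{T'}g_u^2\ge T'g_*^2$. Eq. (10) then gives
$$3\Delta\ge F(x_0)-F(x_{T'+1})\ge\tfrac34\eta T'g_*^2>3\Delta,$$
a contradiction.

Finally, suppose that $\sigma\sqrt{d\iota}\le\epsilon$. On $\mathcal E$, the gradients and Hessians of $F$ and $f$ differ by at most $\epsilon$ at the point found. There we have $\|\nabla f\|\le2\epsilon$ and $\lambda_{\min}(\nabla^2f)\ge-2\sqrt\epsilon$, so the point is a $4\epsilon$-SOSP of $f$. $\square$

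## References

[1] R. J. Adler and J. E. Taylor. *Random Fields and Geometry*. Springer, 2007.

[2] C. S. Ballantine. Products of positive definite matrices. III. *Journal of Algebra*, 10, 1968.

[3] K. Chaudhuri, C. Monteleoni, and A. D. Sarwate. Differentially private empirical risk minimization. *Journal of Machine Learning Research*, 12, 2011.

[4] D. Davis and D. Drusvyatskiy. Proximal methods avoid active strict saddles of weakly convex functions. *Foundations of Computational Mathematics*, 22, 2022.

[5] S. S. Du, C. Jin, J. D. Lee, M. I. Jordan, B. Póczos, and A. Singh. Gradient descent can take exponential time to escape saddle points. *NeurIPS*, 2017.

[6] R. Ge, F. Huang, C. Jin, and Y. Yuan. Escaping from saddle points: Online stochastic gradient for tensor decomposition. *COLT*, 2015.

[7] J. Guckenheimer and P. Holmes. Structurally stable heteroclinic cycles. *Mathematical Proceedings of the Cambridge Philosophical Society*, 103, 1988.

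[8] W. Hu, Z. Li, and D. Yu. Simple and effective regularization methods for training on noisily labeled data with generalization guarantee. *ICLR*, 2020.

[9] C. Jin, R. Ge, P. Netrapalli, S. M. Kakade, and M. I. Jordan. How to escape saddle points efficiently. *ICML*, 2017.

[10] C. Jin, P. Netrapalli, R. Ge, S. M. Kakade, and M. I. Jordan. On nonconvex optimization for machine learning: Gradients, stochasticity, and saddle points. *Journal of the ACM*, 68, 2021.

[11] J. D. Lee, M. Simchowitz, M. I. Jordan, and B. Recht. Gradient descent only converges to minimizers. *COLT*, 2016.

[12] Y. Nesterov and B. T. Polyak. Cubic regularization of Newton method and its global performance. *Mathematical Programming*, 108, 2006.

[13] L. D. Pitt. Local times for Gaussian vector fields. *Indiana University Mathematics Journal*, 27, 1978.

[14] C. E. Rasmussen and C. K. I. Williams. *Gaussian Processes for Machine Learning*. MIT Press, 2006. See also [15].

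[15] M. L. Stein. *Interpolation of Spatial Data: Some Theory for Kriging*. Springer, 1999.

[16] D. A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. *Journal of the ACM*, 51, 2004.

[17] M. Ubl, K. Yazdani, and M. T. Hale. Linear regularizers enforce the strict saddle property. arXiv:2205.09160, 2022.

[18] Y. Xiao. Strong local nondeterminism and sample path properties of Gaussian random fields. In *Asymptotic Theory in Probability and Statistics with Applications*. Higher Education Press, 2007.

[19] S. Zuo. Notes on worst-case inefficiency of gradient descent even in $\mathbb R^2$. arXiv:2008.07513, 2020.
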